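# Debiasing Social Wisdom Without Knowing the Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence sampling removes social influence from a poll, but it needs the network and everyone's conformity, and its cost can grow without bound as the crowd becomes more conformist. We remove both limitations at the equilibrium of the Friedkin–Johnsen model. We assume that everyone gives positive weight to her innate opinion, and that innate opinions equal the truth plus mean-zero sub-Gaussian errors with covariance at most $\sigma^2I$.

We first show that every network of $n\ge k$ people contains $k$ whose expressed opinions give the truth with mean squared error at most $\sigma^2/k$, as $k$ independent respondents would. We then give a polynomial-time algorithm that, with high probability, finds a panel of at most $k$ people with error $O(\sigma^2/k)$. It sees no edge, conformity value or innate opinion. It needs the crowd's expressed opinions on $O(k\log(en/k))$ independent past questions with known answers, or on $O(k^2\log(en/k))$ questions whose answers are known to within $\sigma$. Over weighted networks, and for $k$ above a constant, both numbers are optimal up to constant factors.

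**Keywords:** Wisdom of crowds, opinion formation, polling, minimax estimation

## 1. INTRODUCTION

The average of $k$ independent, unbiased guesses has a $k$ times smaller variance than a single guess. This is the wisdom of the crowd, and it is the reason small polls work. Once people hear one another, their errors become correlated and averaging can lose most of its value [15].

Das, Gollapudi, Panigrahy and Salek [5] asked whether a pollster can undo the damage from a small sample. In their setting, person $i$ gives weight $\alpha_i$ to a hidden *innate* opinion and the remaining weight to the *expressed* opinions of her neighbors. Their InfluenceSampling algorithm estimates the average innate opinion from a signed sample of expressed opinions. Their work leaves two problems open.

The first is the price of conformity. On a general graph, their analysis gives error $\epsilon$ with $O(1/(H_\alpha^2\epsilon^2))$ samples, where $H_\alpha$ is the harmonic mean of the $\alpha_i$. Is an influenced respondent really worth less than an independent one?

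The second is the knowledge required. The algorithm takes the graph and the $\alpha_i$ as input, and its authors leave the use of past posts to estimate conformity for future work. A pollster may be able to read what people have said, but she rarely knows who influenced them. Is the public record enough?

We answer both questions under the hypothesis behind the wisdom of crowds, that innate opinions are unbiased signals with little correlation. Our guarantees are averages over these signals, whereas the guarantee in [5] holds for each fixed bounded vector of innate opinions. The network may be any directed, weighted graph, and the $\alpha_i>0$ may be arbitrarily small.

### Contributions of this study

Suppose the innate errors are sub-Gaussian with covariance at most $\sigma^2I$.

- **Conformity costs no respondents.** Every network has a panel of $k$ people whose exact equilibrium opinions give mean squared error at most $\sigma^2/k$ (Theorem 2). The constant 1 is optimal.

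- **A good panel can be learned blindly.** This is our main result (Theorem 7). Suppose we have everyone's expressed opinions on past questions whose answers are known up to root mean square error $\nu$. Then
$$O\big((1+k\nu^2/\sigma^2)\,k\log(en/k)\big)$$
questions suffice to find, in polynomial time and with high probability, a panel of at most $k$ people with error $O(\sigma^2/k)$. No answer needs to be known: one can use a fixed prior guess, with $\nu$ its error.

- **This number of questions is optimal** over weighted networks, for every $\nu$ and all $k$ above a constant. The lower bound holds even with unlimited computation and a full census on the new question (Theorem 10).

- **The algorithm tolerates misreporting.** Suppose that errors are Gaussian, past answers are known, and every report may be shifted adversarially by up to a known amount $\tau$. On each network, our error is $O(\sigma^2/k)$ plus a constant times the minimax error of a pollster who knows the network and asks everyone (Theorems 7 and 9).

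## 2. RELATED WORK

Golub and Jackson [13] and Tian, Wang and Bullo [21] study when the collective opinion of an influence network remains accurate. Tian et al. [20] choose the susceptibilities that make it most accurate. We leave the crowd unchanged and choose only whom to ask and how to weight the replies.

The closest work is [5]. Neumann, Dong and Peng [17] give sublinear-time estimators with query access to the graph, in an undirected version of the model where average innate and expressed opinions coincide. Raineri, Como and Fagnani [18] select informative nodes in a known model. Madirolas and de Polavieja [16] identify people who resist influence, using their answers before and after interaction. Other approaches reconstruct the network [23] or put additional questions to the experts [11].

Learning weights from past errors is the problem of forecast combination [3]. Standard bounds for $\ell_1$-constrained weights [8] deteriorate with the $\ell_1$ norm, which can be arbitrarily large here. Sparse regression meets a related obstacle, since expressed opinions can be arbitrarily close to collinear. For covariances of low-rank-plus-diagonal type, Kelner et al. [14] give an efficient algorithm whose sample size is quadratic in the sparsity. They also give evidence that this is necessary for their general class. The structure of the opinion equilibrium lets us use nearly linearly many questions when past answers are known.

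We borrow several tools. The random-walk view of the equilibrium is standard [12]. Dalalyan, Hebiri and Lederer [4] analyze the Lasso through the distance of all covariates from the span of a few, and we use the same quantity. The new step, Lemma 4, shows that in every opinion network this distance is small whenever large weights are needed. Our rounding is in the spirit of pipage and iterated rounding [1, 2]. Theorem 9 is an instance of Donoho's duality argument [7]. Theorem 10 combines the superposition of codewords of Do Ba et al. [6] with the usual Fano argument for regression [19].

## 3. OPINION MODEL

Let $V=\{1,\dots,n\}$. The network is any row-stochastic matrix $P$. The setting of [5] is $P_{ij}=1/d_i$ on the edges of an undirected graph with degrees $d_i$. Let $\alpha_i\in(0,1]$, $\alpha_D=\mathrm{Diag}(\alpha_1,\dots,\alpha_n)$ and $M=(I-\alpha_D)P$. The dynamics of Friedkin and Johnsen [10],
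$$Y(t+1)=\alpha_DY^0+MY(t),$$
converge to
$$Y^*=WY^0,\qquad W=(I-M)^{-1}\alpha_D .$$

Consider a walk from $i$ that, at each node $l$ it occupies, stops with probability $\alpha_l$ and otherwise takes a step of $P$. Row $i$ of $W$, written as a column vector $w_i$, is the distribution of the node where it stops. The matrix $Q=W^{-1}=\alpha_D^{-1}(I-M)$ has nonpositive off-diagonal entries and satisfies $Q\mathbf 1=\mathbf 1$.

**Lemma 1** *Let $S\subseteq V$. If $z_i\ge0$ for $i\in S$ and $(Q^\top z)_i\ge0$ for $i\notin S$, then $z\ge0$.*

*Proof.* Let $U=V\setminus S$. Then $Q_{UU}^{-1}=\sum_{t\ge0}(M_{UU})^t(\alpha_D)_{UU}$ is entrywise nonnegative, and
$$(Q_{UU})^\top z_U=(Q^\top z)_U-(Q_{SU})^\top z_S\ge0.\qquad∎$$

**Innate opinions.** On a question with answer $\theta$, we have $Y^0=\theta\mathbf 1+\xi$. The error $\xi$ has mean zero and an unknown covariance $\Sigma\preceq\sigma^2I$. Writing $\|x\|_\Sigma^2=x^\top\Sigma x$, we assume that
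$$\mathbb E\,e^{x^\top\xi}\le e^{K^2\|x\|_\Sigma^2/2}\quad\text{for all }x,\tag{1}$$
where $K\ge1$ is a constant. This covers Gaussian errors, and independent errors bounded by $K$ standard deviations. The average innate opinion is within mean squared error $\sigma^2/n$ of $\theta$, so our upper bounds also apply, up to constants, to the target of [5].

**Polls.** A *weighting* is a vector $c\in\mathbb R^n$ with $\mathbf 1^\top c=1$, and its *panel* is its support. The estimate $c^\top Y^*$ is unbiased, with variance $v(c)=\|W^\top c\|_\Sigma^2$. The entries of $W^\top c$ sum to one, so
$$0\le W^\top c\le\lambda\mathbf 1\quad\Longrightarrow\quad v(c)\le\lambda\sigma^2.\tag{2}$$

InfluenceSampling samples from the weighting $c^{\rm IS}=Q^\top\mathbf 1/n$. It satisfies $v(c^{\rm IS})\le\sigma^2/n$ and $\|c^{\rm IS}\|_1\le2/H_\alpha$, and Hoeffding's inequality gives a sample size proportional to $\|c^{\rm IS}\|_1^2$. (We use the matrix formula because the expansion printed in Lemma 4 of [5] divides neighbor $j$'s term by $\alpha_i$ instead of $\alpha_j$.)

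## 4. ESTIMATING THE WISDOM OF THE CROWD

### 4.1 Polling a Known Network

For nonempty $S\subseteq V$, define $x^S$ by
$$x^S_i=1\quad(i\in S),\qquad (Q^\top x^S)_i=0\quad(i\notin S).$$
This vector exists and is unique because the principal submatrices of $Q$ are invertible. It is nonnegative by Lemma 1.

> **Algorithm 1** Peeling
>
> 1. Set $S=V$.
> 2. While $|S|>k$, remove from $S$ some $i$ with $(Q^\top x^S)_i>0$.
> 3. Output $c=Q^\top x^S/\|x^S\|_1$.

**Theorem 2** *For every $P$, all $\alpha_i\in(0,1]$ and $1\le k\le n$, Peeling outputs a weighting with at most $k$ nonzero entries and $0\le W^\top c\le\mathbf 1/k$. Hence $v(c)\le\sigma^2/k$ whenever $\Sigma\preceq\sigma^2I$.*

*Proof.* The vector $Q^\top x^S$ is supported on $S$, and its entries sum to $\|x^S\|_1>0$. So step 2 always finds an $i$, and the output is a weighting.

Let $S'=S\setminus\{i\}$ and $z=x^S-x^{S'}$. Then $z=0$ on $S'$, and outside $S'$ we have $Q^\top z=Q^\top x^S\ge0$. Lemma 1 gives $x^{S'}\le x^S$. Since $x^V=\mathbf 1$, the final set satisfies $0\le x^S\le\mathbf 1$. Finally, $W^\top c=x^S/\|x^S\|_1$ and $\|x^S\|_1\ge k$. ∎

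A suitable panel often has a closed form. Suppose that all $\alpha_i<1$ and that $P$ has a positive stationary distribution $\pi$. The vector $a_i=\pi_i\alpha_i/(1-\alpha_i)$ satisfies $Q^\top a=a$. Let $S$ index its $k$ largest entries. Applying Lemma 1 to $a/\min_{i\in S}a_i-x^S$ gives $x^S\le\mathbf 1$ again. On an undirected graph, it therefore suffices to **poll the $k$ people with the largest $d_i\alpha_i/(1-\alpha_i)$.**

**Remark 3** *Theorem 2 fails for general invertible stochastic matrices.* Let $n$ be even and $a=(e_1-\mathbf 1/n)/2$. Let $f$ have entries $\pm\|a\|_2/\sqrt n$, half of each sign, and let $O$ be orthogonal with $O\mathbf 1=\mathbf 1$ and $Of=a$. The rows
$$w_i=\mathbf 1/n+a+O(e_i-\mathbf 1/n)/(2n)$$
form an invertible stochastic matrix. A panel of at most $n/4$ people misses at least $n/4$ negative entries of $f$. Every weighting on it therefore has
$$\|W^\top c\|_2^2\ge\|f+(c-\mathbf 1/n)/(2n)\|_2^2\ge\|a\|_2^2/4\ge1/32.$$

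### 4.2 Polling an Unknown Network

The pollster now knows neither $P$ nor the $\alpha_i$. She has an *archive* of $m$ past questions. For question $q$ she sees a reference answer $r_q$ and the reports
$$\tilde Y_q=\theta_q\mathbf 1+W\xi_q+\eta_q .$$
We assume the following.

- The $\xi_q$ are independent copies of $\xi$.
- The $\theta_q$ and $r_q$ are fixed numbers with $\frac1m\sum_q(\theta_q-r_q)^2\le\nu^2$.
- The distortions satisfy $\|\eta_q\|_\infty\le\tau$, and may depend arbitrarily on all the errors.

On a new question, with a fresh error $\xi$, she reads only her panel's reports, again distorted by at most $\tau$. Exact reporting, as in [5], is the case $\tau=0$. Positive $\tau$ covers rounding, misreporting and incomplete convergence.

Let $Z$ be the $m\times n$ matrix with rows $(\tilde Y_q-r_q\mathbf 1)^\top/\sqrt m$. Define
$$\psi(c)=\tau^2\|c\|_1^2+\nu\tau\|c\|_1,\qquad R(c)=v(c)+\psi(c),\qquad F(c)=\|Zc\|_2^2+3\psi(c).$$
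A weighting $c$ has mean squared error at most $2R(c)$ on the new question. Let $R^*$ be the infimum of $R$ over all weightings, with no limit on panel size. When $\tau=0$, we have $R^*\le\sigma^2/n$.

We fit weightings under an $\ell_1$ constraint and then thin them to $k$ people.

> **Algorithm 2** Thinning$(Z,c,k)$
>
> 1. Set $b=2\|c\|_1/k$.
> 2. While $c$ has more than $k$ nonzero entries:
>    - Let $A=\{i:0<|c_i|<b\}$.
>    - Among unit vectors supported on $A$ and orthogonal to $\mathbf 1$, $\mathrm{sgn}(c)$ and $c$, let $h$ minimize $\|Zh\|_2$. Choose its sign so that $\langle Zc,Zh\rangle\le0$.
>    - Replace $c$ by $c+th$, for the least $t>0$ at which some $|c_i+th_i|$, $i\in A$, reaches $0$ or $b$.
> 3. Output $c$.

> **Algorithm 3** BlindPanel
>
> 1. If $k<24$, output $e_1$ and stop.
> 2. Let $c^{\rm LS}$ be the minimum-norm minimizer of $\|Zc\|_2$ over all weightings. Let $\rho_{\max}$ be the least power of two with $\rho_{\max}\ge\|c^{\rm LS}\|_1$.
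> 3. For $\rho=1,2,4,\dots,\rho_{\max}$, let $c_\rho$ minimize $\|Zc\|_2$ over weightings with $\|c\|_1\le\rho$, and let $c'_\rho=\text{Thinning}(Z,c_\rho,k)$.
> 4. Output the vector $\hat c$ among the $c'_\rho$ with the smallest $F$.

Since $c^{\rm LS}$ solves a linear system in the data, the number of radii is polynomial in the input length. Each radius takes one convex quadratic program and at most $n$ eigenvector computations. The algorithm thus runs in polynomial time, treating real arithmetic and eigenvector computation as primitives. When $\tau=0$, its only parameter is $k$.

The difficulty is that good weightings may have enormous $\ell_1$ norm, which ordinarily makes them hard to learn and to sparsify. We show that in this case almost all influence passes through a few people.

For $T\subseteq V$, let $\mu_i^T(l)$ be the probability that the walk from $i$ stops at $l$ without ever occupying a node of $T$. Let $\beta_{it}$ be the probability that it reaches $T$ and first does so at $t$. By the Markov property,
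$$w_i=\mu_i^T+\sum_{t\in T}\beta_{it}w_t,\qquad \sum_{t\in T}\beta_{it}\le1.\tag{3}$$

**Lemma 4** *For every $1\le j\le n$ there is a number $p>0$ for which both of the following hold.*

*(a) Some set $T$ with $|T|<j$ satisfies $\|\mu_i^T\|_1\le p$ for all $i$.*

*(b) Some weighting $c^\circ$ satisfies $\|c^\circ\|_1\le2/p$ and $0\le W^\top c^\circ\le(2/j)\mathbf 1$.*

*Proof.* Let $p=\min_{|T|<j}\max_i\|\mu_i^T\|_1$. Then (a) holds, and $p>0$ because $\|\mu_i^T\|_1\ge\alpha_i$ for $i\notin T$.

For (b), start with $z=0$ and repeat the following step $j$ times. Let $T=\{l:z_l\ge1\}$, choose $i$ with $\|\mu_i^T\|_1\ge p$, and add $\mu_i^T/\|\mu_i^T\|_1$ to $z$. Before each step we have $|T|\le\|z\|_1<j$, so such an $i$ exists.

Each added vector is a probability vector that vanishes on the current $T$. A coordinate of $z$ therefore stops growing once it reaches 1, and it never exceeds 2. At the end, $\|z\|_1=j$.

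By (3), $Q^\top\mu_i^T=e_i-\sum_t\beta_{it}e_t$, which has $\ell_1$ norm at most 2. Hence $\|Q^\top z\|_1\le2j/p$, and $c^\circ=Q^\top z/j$ satisfies (b). ∎

Part (a) places every $w_i$ within $p$ of a small subspace, and part (b) gives weights of size $2/p$. The cost of thinning depends only on the product of these two quantities, so $p$ will cancel.

**Lemma 5** *Suppose every column of $Z$ is within distance $\gamma$ of a subspace $L$ of dimension at most $j$, and $k\ge4j+12$. Given a weighting $c$, Thinning takes at most $n$ steps. It returns a weighting $c'$ with at most $k$ nonzero entries, $\|c'\|_1=\|c\|_1$, and*
$$\|Zc'\|_2^2\le\|Zc\|_2^2+4\gamma^2\|c\|_1^2/k .$$

*Proof.* No coordinate crosses zero during a step. Orthogonality to $\mathbf 1$ and $\mathrm{sgn}(c)$ therefore preserves the sum and the $\ell_1$ norm. At most $k/2$ coordinates have magnitude at least $b$, so $|A|>k/2\ge2j+6$ while the loop runs.

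Let $\Pi$ be the orthogonal projection onto $L$. Consider the vectors $h$ supported on $A$ that satisfy the three orthogonality conditions and $\Pi Zh=0$. They form a space of dimension at least $|A|-3-j\ge|A|/2$. For an orthonormal basis $(h_l)$ of this space,
$$\sum_l\|Zh_l\|_2^2\le\|(I-\Pi)Z_A\|_F^2\le|A|\gamma^2,$$
where $Z_A$ consists of the columns in $A$. So the chosen direction exists and has $\|Zh\|_2^2\le2\gamma^2$. By the choice of sign, a step of length $t$ increases $\|Zc\|_2^2$ by at most $2\gamma^2t^2$.

The same step changes the nonnegative potential $\sum_i|c_i|\max(b-|c_i|,0)$ by
$$bt\langle\mathrm{sgn}(c),h\rangle-2t\langle c,h\rangle-t^2=-t^2 .$$
The potential starts at no more than $b\|c\|_1=2\|c\|_1^2/k$, which bounds the sum of $t^2$ over all steps. Each step removes an index from $A$ and adds none, so there are at most $n$ steps. ∎

We also need a standard concentration bound. Let $X$ be the matrix with rows $\xi_q^\top/\sqrt m$, and let $u_q=(\theta_q-r_q)/\sqrt m$, so that $\|u\|_2\le\nu$.

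**Lemma 6** *Fix at most $3(en/k)^k$ subspaces of $\mathbb R^n$, each of dimension at most $k$. Suppose that*
$$m\ge C_K\Big(1+\frac{k\nu^2}{\sigma^2}\Big)\Big(k\log\frac{en}k+\log\frac1\delta\Big),\tag{4}$$
*where $C_K$ is a sufficiently large constant depending only on $K$. Then with probability at least $1-\delta$, every $x$ in each of these subspaces satisfies*
$$\tfrac12\|x\|_\Sigma^2\le\|Xx\|_2^2\le2\|x\|_\Sigma^2,\qquad|u^\top Xx|\le\sigma\|x\|_\Sigma/\sqrt k .$$

*Proof.* Fix one subspace. Directions with $\|x\|_\Sigma=0$ have $Xx=0$ almost surely and may be discarded. Let the columns of $B$ be a $\Sigma$-orthonormal basis of what remains. By (1), the rows of $\sqrt mXB$ are independent, centered, isotropic and sub-Gaussian.

For such a matrix with at most $k$ columns, all singular values lie within $CK^2(\sqrt k+t)$ of $\sqrt m$, except with probability $2e^{-t^2}$ [22, Theorem 4.6.1]. Also, each unit projection of $(XB)^\top u$ is sub-Gaussian with parameter $K\nu/\sqrt m$. A union bound over a $\frac12$-net of size at most $5^k$ gives
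$$\|(XB)^\top u\|_2\le CK\nu(\sqrt k+t)/\sqrt m,$$
except with probability $e^{-t^2}$. Take $t^2=k\log(en/k)+\log(9/\delta)$ and sum the failure probabilities over the subspaces. ∎

**Theorem 7** *Let $P$ and $\alpha_i\in(0,1]$ be arbitrary, let the errors satisfy (1) with $\Sigma\preceq\sigma^2I$, and let $1\le k\le n$. Suppose the archive satisfies the assumptions above and its size satisfies (4). With probability at least $1-\delta$ over the archive, BlindPanel outputs a weighting $\hat c$ with at most $k$ nonzero entries and*
$$R(\hat c)\le C\big(R^*+\sigma^2/k\big),$$
*where $C$ is an absolute constant. In particular, if $\tau=0$, its mean squared error on a new question is $O(\sigma^2/k)$ for every $\theta$.*

*Proof.* If $k<24$, then $v(e_1)\le\sigma^2$. Also $\psi(e_1)\le R^*$, since every weighting has $\ell_1$ norm at least 1. The claim follows in this case.

Now let $k\ge24$ and $j=\lfloor k/8\rfloor$, so that $j\ge k/16$ and $k\ge4j+12$. Take $p$, $T$ and $c^\circ$ from Lemma 4.

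*A comparator of bounded norm.* Choose a weighting $c^\dagger$ with $R(c^\dagger)\le R^*+\sigma^2/k$. If $\|c^\dagger\|_1\le2/p$, set $c^*=c^\dagger$. Otherwise set $c^*=c^\circ$. In the second case $\psi(c^*)\le\psi(c^\dagger)$, and $v(c^*)\le32\sigma^2/k$ by (2). In both cases,
$$\|c^*\|_1\le2/p,\qquad R(c^*)\le R^*+33\sigma^2/k.\tag{5}$$

*Comparing $F$ with $R$.* Apply Lemma 6 to the following subspaces, none of which depends on the archive:

- the spans of all sets of $k$ vectors $w_i$;
- the spans of the individual vectors $\mu_i^T$;
- the span of $W^\top c^*$.

There are at most $\binom nk+n+1\le3(en/k)^k$ of them. Assume from now on that the conclusion of Lemma 6 holds.

We can write $Z=XW^\top+u\mathbf 1^\top+D$, where every column of $D$ has norm at most $\tau$. Let $c$ be either $c^*$ or a weighting with at most $k$ nonzero entries, and put $x=W^\top c$. Then
$$F(c)-\|u\|_2^2=\|Xx+Dc\|_2^2+2u^\top Xx+2u^\top Dc+3\psi(c).$$
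Here $\|Dc\|_2\le\tau\|c\|_1$ and $|u^\top Dc|\le\nu\tau\|c\|_1$. Lemma 6 gives
$$2|u^\top Xx|\le2\sigma\sqrt{v(c)/k}\le v(c)/8+8\sigma^2/k.$$
The term $\|Xx+Dc\|_2^2$ lies between $\frac12\|Xx\|_2^2-\|Dc\|_2^2$ and $2\|Xx\|_2^2+2\|Dc\|_2^2$, and $\|Xx\|_2^2$ lies between $v(c)/2$ and $2v(c)$. Together these give
$$\frac{R(c)}8-\frac{8\sigma^2}k\le F(c)-\|u\|_2^2\le5R(c)+\frac{8\sigma^2}k.\tag{6}$$

*One candidate is good.* Let $\rho$ be the smaller of $\rho_{\max}$ and the least power of two that is at least $\|c^*\|_1$. Then $\rho\le2\|c^*\|_1$. At this radius either $c^*$ or $c^{\rm LS}$ is feasible, so $\|Zc_\rho\|_2\le\|Zc^*\|_2$.

Let $L$ be the span of $u$ and the vectors $Xw_t$, $t\in T$. Its dimension is at most $j$. By (3), column $i$ of $Z$ differs from a vector in $L$ by $X\mu_i^T+De_i$. Since $\|\mu_i^T\|_\Sigma\le\sigma p$, Lemma 5 applies with $\gamma=\sqrt2\,\sigma p+\tau$. By (5), thinning increases $\|Zc_\rho\|_2^2$ by at most
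$$\frac{4\gamma^2\rho^2}k\le\frac{16(4\sigma^2p^2+2\tau^2)\|c^*\|_1^2}k\le\frac{256\sigma^2}k+2\psi(c^*).$$
Thinning preserves the $\ell_1$ norm, so $\psi(c'_\rho)\le4\psi(c^*)$. Therefore
$$F(\hat c)\le F(c'_\rho)\le F(c^*)+11\psi(c^*)+256\sigma^2/k .$$
Applying (6) to $\hat c$ and $c^*$ gives $R(\hat c)/8\le16R(c^*)+272\sigma^2/k$. The theorem follows from (5). ∎

**Remark 8** *The algorithm also has a guarantee for strongly correlated errors.* Let $\tau=\nu=0$, and replace $\Sigma\preceq\sigma^2I$ by $\Sigma_{ii}\le\sigma^2$ for all $i$. We still have $\|w_i\|_\Sigma\le\sigma$. The same proof with $T=\emptyset$, $\gamma=\sqrt2\sigma$ and $c^*=c^{\rm IS}$ gives
$$v(\hat c)=O\big(v(c^{\rm IS})+\sigma^2/(H_\alpha^2k)\big).$$
If $\theta$ is defined as the average innate opinion, then $v(c^{\rm IS})=0$. We thus recover the rate of InfluenceSampling without the graph or the $\alpha_i$.

## 5. LOWER BOUNDS

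In this section the errors are Gaussian, and estimators may be nonlinear.

### 5.1 Panel Size and Misreporting

Take all $\alpha_i=1$ and $\Sigma=\sigma^2I$. A poll of $k$ people, even an adaptive one, then sees $k$ independent $N(\theta,\sigma^2)$ variables, and its worst-case mean squared error is at least $\sigma^2/k$. So Theorem 2 is exactly optimal in the worst case. The term $R^*$ in Theorem 7 is necessary on each individual network.

**Theorem 9** *Let $\nu=0$ and $\xi\sim N(0,\Sigma)$, and fix any $P$ and $\alpha_i\in(0,1]$. Every estimator, even one that knows $W$ and $\Sigma$ and reads all $n$ reports, has mean squared error at least $R^*/8$ for some $\theta$ and some distortion bounded by $\tau$.*

*Proof.* Let $\Gamma=W\Sigma^{1/2}$ and $\Delta=\sqrt{R^*}$. The compact convex set $\{\Gamma a+\eta:\|a\|_2\le1,\ \|\eta\|_\infty\le\tau\}$ has support function $\|\Gamma^\top c\|_2+\tau\|c\|_1$. By the definition of $R^*$ and homogeneity, this is at least $\Delta|\mathbf 1^\top c|$ for all $c$. So the set contains $\Delta\mathbf 1$, say $\Delta\mathbf 1=\Gamma a+\eta$.

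Let $g$ be standard Gaussian. With answer $0$ and no distortion, the reports are $\Gamma g$. With answer $\Delta$ and distortion $-\eta$, they are $\Gamma(g+a)$. By Pinsker's inequality, these two laws are within total variation distance $1/2$. Since $y^2+(y-\Delta)^2\ge\Delta^2/2$ for every estimate $y$, the two mean squared errors sum to at least $\Delta^2/4$. ∎

### 5.2 Archive Size

A *learner* is any possibly randomized map from archives to estimators $\phi:\mathbb R^n\to\mathbb R$. The estimator may read every expressed opinion on the new question. Randomizing $\phi$ itself cannot reduce its mean squared error.

**Theorem 10** *Let $\xi\sim N(0,\sigma^2I)$, $\tau=0$, all $\alpha_i=1/2$, and $n\ge2^{16}k$. Suppose that*
$$m\le\frac1{128}\Big(1+\frac{k\nu^2}{\sigma^2}\Big)k\log\frac nk .$$
*For every learner there are a weighted network $P$ and past answers with $r_q=0$ and $\frac1m\sum_q\theta_q^2\le\nu^2$ such that, with probability more than $1/2$, its output satisfies*
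$$\sup_\theta\mathbb E\,(\phi(Y^*)-\theta)^2>\frac{\sigma^2}{144k}.$$

*Proof.* Rescale so that $\sigma=1$. For a probability vector $\pi$, let $P=\mathbf 1\pi^\top$. The equilibrium is
$$y_\pi(\theta,\xi)=\big(\theta+\tfrac12\pi^\top\xi\big)\mathbf 1+\tfrac12\xi .$$
Say that $\phi$ *serves* $\pi$ if, on this network, its mean squared error is at most $\epsilon^2=1/(144k)$ for all $\theta$.

*One estimator serves only nearby networks.* Suppose $\phi$ serves $\pi$ and $\tilde\pi$, and put $\Delta=\frac12(\pi-\tilde\pi)^\top\xi$. Then $y_\pi(\theta,\xi)=y_{\tilde\pi}(\theta+\Delta,\xi)$, so
$$\Delta^2\le2\big(\phi(y_\pi(\theta,\xi))-\theta\big)^2+2\big(\phi(y_{\tilde\pi}(\theta+\Delta,\xi))-\theta-\Delta\big)^2 .$$
For fixed $\xi$, integrate over those $\theta$ for which $\theta$ and $\theta+\Delta$ both lie in $[0,N]$. Change variables in the second term and take expectations. This gives $\mathbb E[\Delta^2\max(N-|\Delta|,0)]\le4N\epsilon^2$. Dividing by $N$ and letting $N\to\infty$, we obtain
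$$\|\pi-\tilde\pi\|_2\le4\epsilon=\frac1{3\sqrt k}.\tag{7}$$

*A random network.* There is a family $\mathcal C$ of at least $(n/4k)^{k/2}$ subsets of $V$ of size $k$, any two of which share fewer than $k/2$ elements [9, Lemma 10.12]. In particular,
$$\log|\mathcal C|\ge\frac k4\log\frac nk\ge4\log2.$$
Draw $G_1,G_2,\dots$ independently and uniformly from $\mathcal C$, and set
$$\pi=\frac3k\sum_{l\ge1}4^{-l}\mathbf 1_{G_l}=\frac3{4k}\mathbf 1_{G_1}+\frac14\pi'.$$
Here $\pi'$ has the same law as $\pi$ and is independent of $G_1$.

The distances between distinct vectors $\mathbf 1_G/k$ lie between $1/\sqrt k$ and $\sqrt{2/k}$. Two sequences with different first sets therefore give vectors $\pi$ at distance at least $(3-\sqrt2)/(4\sqrt k)>1/(3\sqrt k)$. By (7), an estimator that serves $\pi$ determines $G_1$.

*The archive says little about $G_1$.* Let $\Xi$ have rows $\xi_q^\top$, let $g\sim N(0,I_m)$ be independent, and put $B_s=\Xi\pi+sg$ for $s\ge0$. Take $\theta_q=\nu g_q/4$. The archive is then a function of $(\Xi,B_{\nu/2})$. Define the mutual informations
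$$f(s)=I(G_1;B_s\mid\Xi),\qquad J(s)=I\big((G_l)_{l\ge1};B_s\mid\Xi\big).$$
Since $\|\pi\|_2^2\le1/k$, the Gaussian channel bound gives, for $s>0$,
$$f(s)\le J(s)\le\frac m2\log\Big(1+\frac1{ks^2}\Big).\tag{8}$$

Given $G_1$ and $\Xi$, observing $B_s$ is equivalent to observing $\Xi\pi'+4sg$. The chain rule therefore gives $J(s)=f(s)+J(4s)$. By data processing, $f$ is nonincreasing. Hence, for every positive integer $N$,
$$Nf(s)\le\sum_{l=1}^Nf(4^{-l}s)\le J(4^{-N}s)\le\frac m2\log\Big(1+\frac{16^N}{ks^2}\Big).$$
Dividing by $N$ and letting $N\to\infty$ shows that $f(s)\le m\log4$ for all $s>0$. Now $f(s)=I(G_1;(\Xi,B_s))$, and mutual information is lower semicontinuous under weak convergence, so the bound also holds at $s=0$. Combining it with (8),
$$f(\nu/2)\le m\min\Big\{\log4,\frac2{k\nu^2}\Big\}\le\frac{4m}{1+k\nu^2}\le\frac18\log|\mathcal C| .$$

By Fano's inequality, the learner's output serves $\pi$ with probability at most
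$$\frac{f(\nu/2)+\log2}{\log|\mathcal C|}\le\frac38.$$
By Markov's inequality, $\frac1m\sum_q\theta_q^2\le\nu^2$ with probability at least $15/16$. Conditioned on this event, the success probability is at most $2/5$. Some fixed $\pi$ and admissible $(\theta_q)$ therefore have success probability at most $2/5$. ∎

To compare with Theorem 7, fix a target error $A\sigma^2/k$ and put $A'=\max(144A,2^{16})$. For $A'\le k\le n$, apply Theorem 10 with $\lfloor k/A'\rfloor$ in place of $k$. Thus, for exact reports, every sufficiently large constant $A$ and success probability $2/3$, the number of past questions needed in the worst case is
$$\Theta\Big(\big(1+k\nu^2/\sigma^2\big)\,k\log(en/k)\Big).$$

## 6. CONCLUSIONS

When innate opinions are unbiased and weakly correlated, and equilibrium opinions are reported exactly, Friedkin–Johnsen influence does not increase the number of people a pollster must ask. She can efficiently learn whom to ask from an archive of optimal size, losing only a constant factor in error. With known past answers, the network and the conformities enter our guarantee only through sensitivity to misreporting. For Gaussian errors, a fully informed census has the same sensitivity up to a constant factor.

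Our algorithm reads the whole crowd's past opinions and assumes that the network is stable across questions. Our archive lower bound uses weighted networks. Partial archives, drifting networks, nonlinear influence and the optimal archive size for unweighted graphs are not settled here.

## 7. REFERENCES

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 8, 2004.

[2] N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

[3] J. Bates and C. Granger. The combination of forecasts. *Operational Research Quarterly*, 20, 1969.

[4] A. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23, 2017.

[5] A. Das, S. Gollapudi, R. Panigrahy, and M. Salek. Debiasing social wisdom. In *KDD*, 2013.

[6] K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. In *SODA*, 2010.

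[7] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

[8] J. Fan, J. Zhang, and K. Yu. Vast portfolio selection with gross-exposure constraints. *J. American Statistical Association*, 107, 2012.

[9] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] N. Friedkin and E. Johnsen. Social influence and opinions. *J. Mathematical Sociology*, 15, 1990.

[11] R. Frongillo, M. Monroe, E. Neyman, and B. Waggoner. Robust forecast aggregation via additional queries. arXiv:2512.05271, 2025.

[12] A. Gionis, E. Terzi, and P. Tsaparas. Opinion maximization in social networks. In *SDM*, 2013.

[13] B. Golub and M. Jackson. Naïve learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics*, 2, 2010.

[14] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

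[15] J. Lorenz, H. Rauhut, F. Schweitzer, and D. Helbing. How social influence can undermine the wisdom of crowd effect. *PNAS*, 108, 2011.

[16] G. Madirolas and G. de Polavieja. Improving collective estimations using resistance to social influence. *PLoS Computational Biology*, 11, 2015.

[17] S. Neumann, Y. Dong, and P. Peng. Sublinear-time opinion estimation in the Friedkin–Johnsen model. In *WWW*, 2024.

[18] R. Raineri, G. Como, and F. Fagnani. Optimal selection of the most informative nodes in opinion dynamics on networks. In *IFAC World Congress*, 2023.

[19] G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Information Theory*, 57, 2011.

[20] Y. Tian, A. Sheng, A. Fontan, L. Wang, and K. H. Johansson. Susceptibility optimization for wisdom of crowds: a social power reformulation and realization framework. arXiv:2611.03240, 2026.

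[21] Y. Tian, L. Wang, and F. Bullo. How social influence affects the wisdom of crowds in influence networks. arXiv:2204.13610, 2022.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] H.-T. Wai, A. Scaglione, and A. Leshem. Active sensing of social networks. arXiv:1601.05834, 2016.
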